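# Asymptotic convexity of distributionally robust mixed-integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case expected cost of mixed-integer recourse is in general a nonconvex function of earlier decisions. Xie and Ahmed computed it for simple integer recourse with known mean and support. We show that under wide second-order ambiguity it is nearly convex, for general recourse and any number of stages. We assume right-hand side uncertainty, rational complete recourse, nonnegative linear costs and stagewise ambiguity sets. We construct a convex approximation and bound its uniform error by how far these sets are from being closed under bounded mean-zero perturbations.

For fixed recourse data and horizon, the error is $O(1/\sigma+\sigma^2/\rho^2)$ if each random component has a known mean, a standard deviation bound $\sigma\ge1$, and support limits at least $\rho\ge\sigma$ from the mean. We obtain analogous bounds for prescribed higher moments, and for 2-Wasserstein balls around discrete distributions (with the mean fixed after the first recourse stage). Already for simple integer recourse, no convex function has a smaller order of error. Moreover, approximating the optimal value within a small constant times $1/\sigma$ per row is NP-hard.

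## 1 Introduction

### Background

A distributionally robust program with $N$ stages of mixed-integer recourse is a problem

$$\min_x\{c^\top x+Q_1(x):\ x\in X\},\tag{1}$$

where $Q_{N+1}=0$ and, for $t=N,\dots,1$,

$$Q_t(x)=\sup_{\mathbb P\in\mathcal P_t}\mathbb E_{\mathbb P}[v_t(\xi-T_tx)],\qquad v_t(s)=\inf_y\{q_t^\top y+Q_{t+1}(y):\ W_ty=s,\ y\in Y_t\}.\tag{2}$$

Here $\mathcal P_t$ is a family of distributions on $\mathbb R^{m_t}$, called the ambiguity set. The set $Y_t$ consists of the points of a polyhedron at which specified coordinates are integers, so it may involve slack variables, binary variables and deterministic side constraints. The two-stage problem is the case $N=1$.

The basic example is simple integer recourse (SIR), which leads to

$$f(x)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[\lceil(\xi-x)_+\rceil\big],\qquad x\in\mathbb R.\tag{3}$$

Xie and Ahmed [15] found a formula and a mixed-integer conic representation for $f$ when $\mathcal P$ is given by a mean $\mu$ and a support $[L,U]$. Their formula equals $\mu-x+1$ for $x\le L+1$ and has jumps further to the right. The jump at $U$ is $(\mu-L)/(U-L)$, so it does not shrink when the problem is scaled up. They proposed two-sided recourse and second-moment information as the next cases to study.

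Their work belongs to a line of research, begun by van der Vlerk and coauthors, that asks when uncertainty makes integer recourse behave like a convex problem (see, e.g., [5]). For a known distribution, Romeijnders, Schultz, van der Vlerk and Klein Haneveld [11] gave a convex approximation of general two-stage mixed-integer recourse. Its error vanishes with the total variation of the densities. Further developments include [6, 13]. Such bounds do not apply to worst cases over moment sets or Wasserstein balls, where the extremal distributions are typically discrete.

Less is known under ambiguity. Postek et al. [9] approximate integer recourse given means and mean absolute deviations. Van Beesten, Romeijnders and Morton [14] obtain convex SIR models by restricting the ambiguity set. They also find conditions under which the standard 1-Wasserstein SIR model is convex, and they discuss general recourse as a possible extension. Zhang, Li and Han [16] develop finite convex relaxations under moment and Wasserstein ambiguity. We know of no earlier convex approximation with vanishing uniform error for general mixed-integer recourse under standard moment or Wasserstein sets, even with two stages.

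### Contributions

We work under the following assumptions, for every $t$.

(A1) The polyhedron defining $Y_t$ is rational, $W_t$ is an integer matrix, and $W_tY_t=\mathbb R^{m_t}$ (complete recourse).

(A2) $q_t^\top y\ge0$ for all $y\in Y_t$.

(A3) $\mathcal P_t$ is a nonempty family of finitely supported distributions with $\sup_{\mathbb P\in\mathcal P_t}\mathbb E_{\mathbb P}\|\xi\|<\infty$.

All norms are Euclidean, and all random vectors below take finitely many values. Finite support avoids questions of measurability. For the moment and Wasserstein sets that we study, it does not change the worst-case expectation of a measurable integrand of linear growth, by Richter's theorem [10].

Our results are as follows.

- A mixed-integer value function and an explicit convex function bound each other after bounded mean-zero perturbations. The size of the perturbations does not depend on the costs (Theorem 1).
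- This gives a convex approximation of (2), with a uniform error bound for arbitrary ambiguity sets satisfying (A3) (Theorem 2). For fixed recourse data and horizon, the bound tends to zero for wide moment and 2-Wasserstein sets, under the conditions of Theorem 3. With two stages, the approximating recourse cost can be taken piecewise linear (Corollary 1).
- For SIR with mean, variance and support information, the order of our bound is the best possible for a convex function. With unrestricted support, it is also the best possible for a polynomial-time algorithm, unless P = NP (Theorem 4).

The mechanism is simple to describe. Randomly moving outcomes to nearby points that are unfavorable for rounding uses only $O(1)$ of a variance budget $\sigma^2$. The adversary can therefore impose the worst rounding loss at every $x$, and the oscillation in $x$ nearly disappears. The harder part is to prove that the adversary can gain little more.

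## 2 A Rounding Theorem

### Main Result

We fix a stage and omit its index. Thus $Y\subseteq\mathbb R^n$, $W\in\mathbb Z^{m\times n}$ and $WY=\mathbb R^m$.

Write the polyhedron defining $Y$ as $\Pi+G\mathbb R^\ell_+$, with $\Pi$ a polytope and $G$ an integer matrix, and put $V=WG$. Since $W\Pi$ is bounded, complete recourse gives $V\mathbb R_+^\ell=\mathbb R^m$. Let $\Delta$ be the least common multiple of the absolute values of the nonzero $m\times m$ minors of $V$. For $\tau\in\mathbb R^m$, define the nonempty set

$$Y(\tau)=\{y\in Y:\ Wy\in\tau+\Delta\mathbb Z^m\}.$$

Its convex hull is a version of Gomory's group polyhedron [2]. For a convex function $g:\mathbb R^n\to\mathbb R$ that is nonnegative on $\operatorname{conv}Y$, set

$$\begin{aligned}v[g](s)&=\inf\{g(y):\ Wy=s,\ y\in Y\},\\ \hat v[g](s)&=\sup_{\tau\in\mathbb R^m}\ \inf\{g(y):\ Wy=s,\ y\in\operatorname{conv}Y(\tau)\}.\end{aligned}\tag{4}$$

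In $\hat v[g]$, an adversary chooses a residue class and the decision maker then solves a convex problem.

For a function $\phi$ on a Euclidean space and $r>0$, let

$$S_r\phi(s)=\sup\{\mathbb E[\phi(s+Z)]:\ \mathbb E[Z]=0,\ \|Z\|\le r\}.$$

Then $S_r\phi\ge\phi$, and $S_r\phi$ is finite and convex whenever $\phi$ is.

**Theorem 1.** *Under (A1), there are constants $r,\kappa>0$, depending only on $W$ and the description of $Y$, with the following properties. For every $g$ as above, $v[g]$ is finite, $\hat v[g]$ is finite and convex, and*

$$\hat v[g]\le S_r\big(v[g]\big),\tag{5}$$

$$v[g]\le S_r\big(\hat v[S_rg]\big).\tag{6}$$

*If $g$ is $K$-Lipschitz, then $\hat v[g]$ is $\kappa K$-Lipschitz and*

$$|v[g](s)-v[g](s')|\le\kappa K(1+\|s-s'\|)\qquad\text{for all }s,s'.\tag{7}$$

### Proof of Theorem 1

The proof has five steps.

(i) *Decomposition.* We use the standard decomposition of a rational mixed-integer set [8]. The set $A=Y\cap(\Pi+G[0,\Delta]^\ell)$ is compact, and $Y+G\mathbb Z^\ell_+\subseteq Y$. If $y=\pi+Gw\in Y$ with $\pi\in\Pi$ and $w\ge0$, then $y-\Delta G\lfloor w/\Delta\rfloor\in A$. Hence, with $A(\tau)=A\cap Y(\tau)$,

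$$Y(\tau)=A(\tau)+\Delta G\mathbb Z_+^\ell,\qquad \operatorname{conv}Y(\tau)=\operatorname{conv}A(\tau)+G\mathbb R_+^\ell.\tag{8}$$

Each $A(\tau)$ is nonempty and compact. Choose $\alpha,b\ge1$ such that $\|a\|\le\alpha$ and $\|Wa\|\le b$ for all $a\in A$.

For every $d\in\mathbb R^m$, the system $Vw=d$, $w\ge0$ has a basic solution. There are finitely many bases, so all such solutions satisfy $\|Gw\|\le\kappa_0\|d\|$ for some constant $\kappa_0$. If $d\in\Delta\mathbb Z^m$, they are integer vectors by Cramer's rule. We take

$$r=\max\{4mb,\ \Delta\sqrt m,\ 4\alpha+2\Delta\sqrt\ell\,\|G\|\},\qquad\kappa=2\alpha+2\kappa_0b.$$

(ii) *Finiteness and regularity.* Both functions in (4) are nonnegative, and $v[g]$ is finite by complete recourse. Given $s$ and $\tau$, choose $a\in A(\tau)$ and a basic solution $w\ge0$ of $Vw=s-Wa$. The point $a+Gw$ is feasible for the inner problem in (4), and its norm is bounded independently of $\tau$. Thus $\hat v[g]$ is a finite supremum of convex functions.

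A feasible point of the inner problem at $s$ becomes feasible at $s'$ when we add $Gw$, where $w\ge0$ is a basic solution of $Vw=s'-s$. This proves the Lipschitz bound on $\hat v[g]$.

For (7), let $y=a+\Delta Gw$ satisfy $Wy=s$, with $a\in A$ and $w\in\mathbb Z^\ell_+$. Pick $a'\in A(s')$. The vector

$$d=s'-Wa'-\Delta Vw=s'-s+W(a-a')$$

belongs to $\Delta\mathbb Z^m$, so $Vw'=d$ has an integer basic solution $w'\ge0$. Then $y'=a'+G(\Delta w+w')$ lies in $Y$ and satisfies $Wy'=s'$. Also $\|y'-y\|\le2\alpha+\kappa_0(\|s-s'\|+2b)$. This gives (7).

(iii) *Proof of (5).* Fix $s$, $\tau$ and $\eta>0$. Round each coordinate of $s$ at random to an adjacent point of $\tau_j+\Delta\mathbb Z$, preserving its mean. This gives $s+Z\in\tau+\Delta\mathbb Z^m$ with $\mathbb E[Z]=0$ and $\|Z\|\le r$.

For each outcome, choose $y\in Y$ with $Wy=s+Z$ and $g(y)\le v[g](s+Z)+\eta$. All these points lie in $Y(\tau)$. Their mean therefore lies in $\operatorname{conv}Y(\tau)$ and satisfies $W\mathbb E[y]=s$. By Jensen's inequality,

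$$g(\mathbb E[y])\le S_r(v[g])(s)+\eta.$$

Letting $\eta\downarrow0$ and taking the supremum over $\tau$ proves (5).

(iv) *Rounding within a fiber.* Suppose that $w\ge0$ and $Vw\in\Delta\mathbb Z^m$. We claim that there is a random $w'\in\mathbb Z^\ell_+$ with

$$Vw'=Vw,\qquad\mathbb E[w']=w,\qquad\|w'-w\|\le\Delta\sqrt\ell.\tag{9}$$

Indeed, $w$ belongs to the polytope

$$\{u:\ Vu=Vw,\ \ \Delta\lfloor w_j/\Delta\rfloor\le u_j\le\Delta\lfloor w_j/\Delta\rfloor+\Delta\ \text{ for all }j\}.$$

At a vertex, all coordinates outside some basis $B$ of $V$ are at a bound, and so are multiples of $\Delta$. The basic coordinates then lie in $B^{-1}\Delta\mathbb Z^m\subseteq\mathbb Z^m$. Writing $w$ as a convex combination of vertices gives (9).

(v) *Proof of (6).* Let $z_0,\dots,z_m$ be the vertices of a regular simplex with center $0$ and inradius $4b$. Then $\|z_i\|=4mb\le r$. Fix $s$, and consider any points

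$$y^i\in\operatorname{conv}Y(s)\quad\text{with}\quad Wy^i=s+z_i,\qquad i=0,\dots,m.$$

We combine them into a random mixed-integer solution with right-hand side exactly $s$.

By (8), $y^i=a^i+Gw^i$ with $a^i\in\operatorname{conv}A(s)$ and $w^i\ge0$. Denote averages over $i$ by $\bar y,\bar a,\bar w$. Put $p_i=z_i-Wa^i$, so that $Vw^i=s+p_i$. For every unit vector $d$ we have $\max_i d^\top p_i\ge4b-b$. Hence the $p_i$ are the vertices of a simplex that contains the ball of radius $3b$ about $0$.

For $a\in\operatorname{conv}A(s)$, the point $W\bar a-2Wa$ lies in that ball. Let $\theta_0(a),\dots,\theta_m(a)\ge0$ be its barycentric coordinates. They are affine functions of $a$. The average of the $p_i$ is $-W\bar a$, so $\theta_i(\bar a)=1/(m+1)$.

Now let $a$ be a random element of $A(s)$ with mean $\bar a$. Then $\mathbb E[\theta_i(a)]=1/(m+1)$. Define

$$w(a)=\tfrac12\bar w+\tfrac12\sum_i\theta_i(a)w^i\ge0.$$

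We have

$$Vw(a)=s-\tfrac12W\bar a+\tfrac12(W\bar a-2Wa)=s-Wa\in\Delta\mathbb Z^m.$$

Conditionally on $a$, round $w(a)$ to $w'$ as in (9). The point $y=a+Gw'$ always lies in $Y$ and satisfies $Wy=s$. Direct substitution shows that

$$y=\tfrac12\sum_i\theta_i(a)y^i+\tfrac12(\bar y+e),\qquad e=2a-\bar a-\sum_i\theta_i(a)a^i+2G\big(w'-w(a)\big).$$

Here $\mathbb E[e]=0$ and $\|e\|\le4\alpha+2\Delta\sqrt\ell\|G\|\le r$, however far apart the $y^i$ are. Since $g$ and $S_rg$ are convex and $g\le S_rg$,

$$v[g](s)\le\mathbb E[g(y)]\le\frac1{2(m+1)}\sum_ig(y^i)+\frac12S_rg(\bar y)\le\frac1{m+1}\sum_iS_rg(y^i).$$

Taking the infimum over each $y^i$, and using $\tau=s$ in (4), we obtain

$$v[g](s)\le\frac1{m+1}\sum_i\hat v[S_rg](s+z_i)\le S_r\big(\hat v[S_rg]\big)(s).\qquad\square$$

## 3 Convex Approximation

### Main Results

We apply (4) at every stage and keep the ambiguity sets unchanged. Set $\hat Q_{N+1}=0$ and, using the data $(W_t,Y_t)$ in (4),

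$$g_t(y)=q_t^\top y+\hat Q_{t+1}(y),\qquad\hat v_t=\hat v[g_t],\qquad\hat Q_t(x)=\sup_{\mathbb P\in\mathcal P_t}\mathbb E_{\mathbb P}[\hat v_t(\xi-T_tx)].\tag{10}$$

The following quantity plays the role that total variation has for a known distribution.

**Definition.** An *$R$-perturbation* of $\mathcal P$ is a random vector $\zeta=e+\xi+Z$ such that:

- $\mathbb E[e]=0$ and $\|e\|\le R$;
- conditionally on each value of $e$, the law of $\xi$ belongs to $\mathcal P$;
- $\mathbb E[Z\mid e,\xi]=0$ and $\|Z\|\le R$.

The *repair cost* of $\mathcal P$ is

$$\delta_R(\mathcal P)=\sup_\zeta\ \inf_{\zeta'}\ \mathbb E\big[\mathbf 1\{\zeta\ne\zeta'\}+\|\zeta-\zeta'\|\big].$$

The supremum is over all $R$-perturbations. The infimum is over all $\zeta'$, coupled with $\zeta$, whose law belongs to $\mathcal P$. We write $\delta^0_R(\mathcal P)\le\delta_R(\mathcal P)$ for the same quantity restricted to $e=0$.

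Let $r_t,\kappa_t$ be the constants of Theorem 1 at stage $t$. Put

$$\delta_1=\delta^0_{r_1}(\mathcal P_1),\qquad\delta_t=\delta_{R_t}(\mathcal P_t)\quad\text{with}\quad R_t=\max\{r_t,\|T_t\|r_{t-1}\}\quad(t\ge2).$$

**Theorem 2.** *Under (A1)–(A3), each $\hat Q_t$ is finite and convex, and each $g_t$ is Lipschitz. If $K_t$ is a Lipschitz constant of $g_t$, then for all $x$,*

$$-\mathcal E\le Q_1(x)-\hat Q_1(x)\le2\mathcal E,\qquad\text{where }\ \mathcal E=\sum_{t=1}^N\kappa_tK_t\delta_t.\tag{11}$$

*One valid choice, which does not depend on the ambiguity sets, is $K_N=\|q_N\|$ and $K_t=\|q_t\|+\kappa_{t+1}K_{t+1}\|T_{t+1}\|$.*

The next theorem bounds the repair cost of three standard families.

**Theorem 3.** *Fix $R>0$.*

*(a) Let $\mathcal P$ consist of all laws on $\mathbb R^m$ with $\mathbb E[\xi_j]=\mu_j$, $\operatorname{Var}(\xi_j)\le\sigma_j^2$ and $L_j\le\xi_j\le U_j$ for every $j$. Infinite support limits are allowed. Put $\rho_j=\min\{\mu_j-L_j,U_j-\mu_j\}$. If $1\le\sigma_j\le\rho_j$ for all $j$, then*

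$$\delta_R(\mathcal P)\le C\sum_{j=1}^m\Big(\frac1{\sigma_j}+\frac{\sigma_j^2}{\rho_j^2}\Big),$$

*where $C$ depends only on $R$.*

*(b) Fix an integer $p\ge2$. Let $M$ be an interior point of the set of vectors of mixed moments, of orders $1$ to $p$, of laws on $\mathbb R^m$. Let $\mathcal P$ consist of all laws under which $(\xi-\mu)/\sigma$ has moment vector $M$. If $\sigma\ge1$, then $\delta_R(\mathcal P)\le C/\sigma$, where $C$ depends only on $R,m,p,M$.*

*(c) Let $\mathbb P_0$ be finitely supported, and let $\mathcal B$ be the 2-Wasserstein ball of radius $\varepsilon\ge1$ around it. Let $\mathcal P$ consist of the members of $\mathcal B$ that have the same mean as $\mathbb P_0$. Then $\delta_R^0(\mathcal B)$ and $\delta_R(\mathcal P)$ are at most $4R^2/\varepsilon$.*

The case $p=2$ of (b) is a known mean and a known covariance $\sigma^2\Sigma$, with $\Sigma$ fixed and positive definite. In (a), nonnegative demands with mean $\mu$ and a variance bound proportional to $\mu$ give an error $O(\mu^{-1/2})$. By (c), an ordinary Wasserstein ball may be used at the first recourse stage, and hence in any two-stage problem.

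For two stages the approximation can be simplified. Omitting the stage index, define

$$D=\{\lambda:\ (q-W^\top\lambda)^\top G\ge0\},\qquad\gamma(\lambda)=\sup_\tau\min_{y\in Y(\tau)}(q-W^\top\lambda)^\top y\quad(\lambda\in D).$$

**Corollary 1.** *Let $N=1$ and assume (A1)–(A3). Then $D$ is a nonempty polytope. If $\lambda_1,\dots,\lambda_J$ are its vertices and*

$$\check v(s)=\max_{j\le J}\{\lambda_j^\top s+\gamma(\lambda_j)\},\tag{12}$$

*then for all $x$,*

$$\Big|Q_1(x)-\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\check v(\xi-Tx)]\Big|\le3\kappa\|q\|\,\delta_r^0(\mathcal P).$$

**Remark.** When $Y$ imposes only nonnegativity and integrality, (12) has the form of the approximation in [11]. There, each intercept is the *mean* of the periodic term of a Gomory relaxation. Here it is the *supremum*, a quantity that also underlies the integer programming gap [4]. For two-sided SIR with shortage and surplus costs $q^+,q^-$, we have $\Delta=1$ and $D=[-q^-,q^+]$, and (12) becomes

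$$\check v(s)=\max\{q^+(s+1),\ q^-(1-s)\}.$$

The branch $\mu-x+1$ in [15] is thus the simplest instance of a general rule. Under mean and covariance information, the worst-case expectation of (12) has a standard semidefinite formulation with one matrix inequality per vertex (see, e.g., [1]).

### Proof of Theorem 2

We use four steps.

(i) *The recursion is well defined.* Suppose that $\hat Q_{t+1}$ is nonnegative, convex and Lipschitz. By (A2), Theorem 1 applies to $g_t$. Hence $\hat v_t$ is nonnegative, convex and $\kappa_tK_t$-Lipschitz. By (A3), $\hat Q_t$ is finite. It is also nonnegative, convex and $\kappa_tK_t\|T_t\|$-Lipschitz. Backward induction proves all assertions except (11).

(ii) *Removing a perturbation.* Suppose that $|\phi(s)-\phi(s')|\le C(1+\|s-s'\|)$ for all $s\ne s'$. By the definition of the repair cost, every $R$-perturbation $\zeta$ of $\mathcal P$ satisfies

$$\mathbb E[\phi(\zeta)]\le\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\phi(\xi)]+C\delta_R(\mathcal P).\tag{13}$$

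If $e=0$, we may replace $\delta_R$ by $\delta_R^0$. Choosing a nearly optimal $Z$ at each atom of $\xi$ therefore gives, for $r\le R$,

$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[S_r\phi(\xi)]\le\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\phi(\xi)]+C\delta_R^0(\mathcal P).\tag{14}$$

Both inequalities hold for every translate of $\phi$.

(iii) *Passing the rounding error to the next stage.* Write $\epsilon_t=\kappa_tK_t\delta_t$ and $\epsilon_{N+1}=0$. We claim that

$$S_{r_t}g_t\le g_t+\epsilon_{t+1}.\tag{15}$$

For $t=N$ this holds because $g_N$ is linear. For $t<N$, fix $y$, a number $\eta>0$, and a mean-zero random vector $e'$ with $\|e'\|\le r_t$. Put $e=-T_{t+1}e'$.

The expectations defining $\hat Q_{t+1}(y+e')$ depend on $e'$ only through $e$. Conditionally on $e$, draw $\xi$ from a member of $\mathcal P_{t+1}$ that attains their supremum within $\eta$. Then $e+\xi$ is an $R_{t+1}$-perturbation, and (13) gives

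$$\mathbb E[\hat Q_{t+1}(y+e')]\le\mathbb E[\hat v_{t+1}(e+\xi-T_{t+1}y)]+\eta\le\hat Q_{t+1}(y)+\epsilon_{t+1}+\eta.$$

Since $\mathbb E[q_t^\top e']=0$, this proves (15).

(iv) *Summing the errors.* Let

$$u_t=v[g_t],\qquad F_t(x)=\sup_{\mathbb P\in\mathcal P_t}\mathbb E_{\mathbb P}[u_t(\xi-T_tx)].$$

The map $g\mapsto\hat v[g]$ is monotone and commutes with adding constants. So (5), (6) and (15) imply

$$\hat v_t\le S_{r_t}u_t,\qquad u_t\le S_{r_t}\hat v_t+\epsilon_{t+1}.$$

By Theorem 1, inequality (14) applies to both $u_t$ and $\hat v_t$ with $C=\kappa_tK_t$. Hence

$$-\epsilon_t\le F_t-\hat Q_t\le\epsilon_t+\epsilon_{t+1}.$$

The function $F_t$ is obtained from (2) by replacing $Q_{t+1}$ with $\hat Q_{t+1}$. Any constant upper or lower bound on $Q_{t+1}-\hat Q_{t+1}$ is therefore also a bound on $Q_t-F_t$. Backward induction now yields (11). $\square$

**Remark.** The approximation also provides decisions. Consider the policy that minimizes $g_t$ over the mixed-integer feasible set at each stage, assuming that these minima are attained. The upper bound in step (iv) applies equally to its worst-case cost. For every $x$, this policy is therefore within $3\mathcal E$ of optimal.

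### Proof of Theorem 3

In each case we repair a given perturbation $\zeta=e+\xi+Z$. Random replacements are decided by independent coins.

(a) The set $\mathcal P$ constrains only the marginals, and the cost of changing a vector is at most the sum of the costs for its coordinates. It therefore suffices to treat one coordinate, with $\mu=0$. The variables $e,\xi,Z$ are uncorrelated, so

$$\mathbb E[\zeta]=0,\qquad\mathbb E[\zeta^2]\le\bar\sigma^2:=\sigma^2+2R^2,\qquad L-2R\le\zeta\le U+2R.$$

We make three changes.

First, project $\zeta$ onto $[L,U]$. By Chebyshev's inequality, this changes it with probability at most $\pi:=\bar\sigma^2/\rho^2$. The cost is at most $(1+2R)\pi$, the second moment does not increase, and the new mean $\nu$ satisfies $|\nu|\le2R\pi$.

Second, with probability $|\nu|/(\sigma+|\nu|)$, replace the variable by $-\sigma\operatorname{sign}(\nu)$, which lies in $[L,U]$. The mean becomes zero, and the second moment remains at most $\bar\sigma^2$. The cost is at most $(2R\pi/\sigma)(1+\sigma+\bar\sigma)$.

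Third, with probability $2R^2/\bar\sigma^2$, replace the variable by $0$. Its second moment is now at most $\sigma^2$, so all constraints hold. The cost is at most $2R^2(1+\bar\sigma)/\bar\sigma^2$.

Since $1\le\sigma\le\bar\sigma\le\sigma\sqrt{1+2R^2}$, the total cost is $O(\sigma^2/\rho^2+1/\sigma)$.

(b) Put $\omega=(\xi-\mu)/\sigma$ and $\omega'=\omega+(e+Z)/\sigma$. For a monomial $h$ of degree at most $p$, expand $h(\omega')$ around $\omega$. The first-order term has expectation zero, because $\mathbb E[\nabla h(\omega)\mid e]$ is determined by $M$, while $\mathbb E[e]=0$ and $\mathbb E[Z\mid e,\xi]=0$.

The remaining terms carry a factor $O(\sigma^{-2})$ and have degree at most $p-2$ in $\omega$. The even moments in $M$ bound all absolute moments of $\omega$ up to order $\max\{2,p-1\}$. Consequently the moment vector $M'$ of $\omega'$ satisfies

$$\nu:=\|M'-M\|=O(\sigma^{-2}),\qquad\text{and}\qquad\mathbb E\|\omega'\|=O(1).$$

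Choose a simplex of moment vectors that contains a ball of some radius $\eta>0$ about $M$. Fix a finitely supported law for each of its vertices. If $\nu=0$, no repair is needed. Otherwise, some mixture $\omega''$ of these fixed laws has moment vector $M-\eta(M'-M)/\nu$. Replace $\omega'$ by $\omega''$ with probability $\nu/(\eta+\nu)$. This restores the moment vector $M$, at a cost in the original units of at most

$$\frac\nu\eta\big(1+\sigma\mathbb E\|\omega'\|+\sigma\mathbb E\|\omega''\|\big)=O(1/\sigma).$$

(c) Conditionally on $e$, couple $\xi$ with $\xi_0\sim\mathbb P_0$ so that $\mathbb E[\|\xi-\xi_0\|^2\mid e]\le\varepsilon^2$. Take $\xi_0$ conditionally independent of $Z$ given $(e,\xi)$. We have $\mathbb E[e^\top(\xi-\xi_0)]=0$, either because $e=0$ or because the conditional means agree. Thus

$$\mathbb E\|\zeta-\xi_0\|^2\le\varepsilon^2+2R^2.$$

Replace $\zeta$ by $\xi_0$ with probability $\theta=2R^2/(\varepsilon^2+2R^2)$. The resulting law belongs to $\mathcal B$, and it satisfies the mean constraint when that is imposed. The cost is at most $\theta(1+\sqrt{\varepsilon^2+2R^2})\le4R^2/\varepsilon$. $\square$

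### Proof of Corollary 1

By (A2), $q^\top G\ge0$, so $0\in D$. For $\lambda\in D$ and a unit vector $d$, let $w\ge0$ be a basic solution of $Vw=d$. Then $\lambda^\top d\le q^\top Gw\le\kappa\|q\|$. Hence $D$ is a polytope and $\check v$ is $\kappa\|q\|$-Lipschitz.

By (8), the minimum defining $\gamma$ can be restricted to $A(\tau)$, so $\gamma$ is $b$-Lipschitz on $D$. Linear programming duality and the minimax theorem give

$$\hat v_1(s)=\sup_\tau\ \min_{a\in\operatorname{conv}A(\tau)}\ \max_{\lambda\in D}\{q^\top a+\lambda^\top(s-Wa)\}=\max_{\lambda\in D}\{\lambda^\top s+\gamma(\lambda)\}\ge\check v(s).$$

Conversely, write any $\lambda\in D$ as a convex combination $\sum_j\pi_j\lambda_j$. Let $d_j$ be the unit vector along $\lambda_j-\lambda$, or $0$ if $\lambda_j=\lambda$. Let $Z=b(d_j-\sum_i\pi_id_i)$ with probability $\pi_j$. Then $\mathbb E[Z]=0$ and $\|Z\|\le2b\le r$. Using the $j$th affine piece of $\check v$ at the $j$th outcome, we get

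$$\mathbb E[\check v(s+Z)]\ge\lambda^\top s+\sum_j\pi_j\big(b\|\lambda_j-\lambda\|+\gamma(\lambda_j)\big)\ge\lambda^\top s+\gamma(\lambda).$$

Therefore $\check v\le\hat v_1\le S_r\check v$. The result follows from (14) and Theorem 2. $\square$

## 4 Optimality of the Error Bound

### Main Result

We return to the SIR function (3). Let $f_{\sigma,\rho}$ denote it when $\mathcal P$ is specified by mean $0$, variance at most $\sigma^2$ and support in $[-\rho,\rho]$, where $\rho=\infty$ is allowed.

**Theorem 4.** *There are absolute constants $c_1,c_2,c_3>0$ with the following properties.*

*(a) If $2\le\sigma\le\rho$, then*

$$c_1\Big(\frac1\sigma+\frac{\sigma^2}{\rho^2}\Big)\le\inf_{\phi:\mathbb R\to\mathbb R\text{ convex}}\ \sup_x|f_{\sigma,\rho}(x)-\phi(x)|\le c_2\Big(\frac1\sigma+\frac{\sigma^2}{\rho^2}\Big).$$

*(b) Fix a rational $\sigma\ge2$. Given a rational vector $c$ and a nonempty rational polytope $X\subseteq\mathbb R^m$ described by inequalities, consider the value*

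$$\inf_{x\in X}\Big\{c^\top x+\sum_{j=1}^mf_{\sigma,\infty}(x_j)\Big\}.\tag{16}$$

*It can be approximated within $m/(8\sigma)$ in polynomial time. Approximating it within $c_3m/\sigma$ is NP-hard.*

In the range of (a), the distance to convexity thus tends to zero exactly when $\sigma\to\infty$ and $\sigma/\rho\to0$. At $\sigma=\rho$ the variance constraint is redundant, and we recover the setting of [15] with a centered mean.

### Proof of Theorem 4

The upper bound in (a) follows from Theorems 2 and 3(a). We prove the rest in four steps, writing $f=f_{\sigma,\rho}$.

(i) *A concave piece when $\rho\ge4\sigma$.* On $[\sigma/4,\sigma/2]$, the function $t\mapsto t+\sigma^2/t$ decreases from $17\sigma/4$ to $5\sigma/2$, with slope at most $15$ in absolute value. Since $\sigma\ge2$, its range contains $[2k-\frac13,2k+\frac13]$ for some integer $k\ge\sigma$. The preimage $I$ of this interval has length at least $2/45$. We claim that

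$$f(t+1-k)=\frac{k\sigma^2}{\sigma^2+t^2}\qquad(t\in I).\tag{17}$$

For $t'$ slightly larger than $t$, consider the mean-zero law on $\{t',-\sigma^2/t'\}$. It has variance $\sigma^2$ and is supported in $[-\rho,\rho]$. It puts mass $\sigma^2/(\sigma^2+t'^2)$ at $t'$, where the recourse cost is $k$. Letting $t'\downarrow t$ proves "$\ge$" in (17).

For the reverse inequality, put $\beta=t+\sigma^2/t-k$, so that $|\beta-k|\le1/3$. Define $h(\omega)=k(\omega+\beta)^2/(k+\beta)^2$. Then

$$h(\omega)-\omega=\frac{k(\omega-k)(\omega-\beta^2/k)}{(k+\beta)^2}.$$

Because $|\beta^2/k-k|<1$, this expression is nonnegative at every integer. The function $h$ is nonnegative everywhere and increasing on $[0,\infty)$. Hence

$$h(\omega)\ge\lfloor\omega\rfloor_+\ge\lceil(\omega-1)_+\rceil\qquad\text{for all real }\omega.$$

Take $\omega=\xi+k-t$, so that $\omega+\beta=\xi+\sigma^2/t$. Under any admissible law, the expected cost is at most

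$$\mathbb E[h(\omega)]\le\frac{k(\sigma^2+\sigma^4/t^2)}{(t+\sigma^2/t)^2}=\frac{k\sigma^2}{\sigma^2+t^2}.$$

This proves (17).

Since $t\le\sigma/2$ and $k\ge\sigma$, the second derivative of the right side of (17) satisfies

$$\frac{k\sigma^2(6t^2-2\sigma^2)}{(\sigma^2+t^2)^3}\le-\frac1{4\sigma}.$$

Choose rational points $x^0<x^1$ in $I+1-k$ with $x^1-x^0=1/25$. For $u\in[0,1]$, we obtain

$$\psi(u):=f\big((1-u)x^0+ux^1\big)-(1-u)f(x^0)-uf(x^1)\ge\chi\,u(1-u),\qquad\chi=\frac1{5000\sigma}.\tag{18}$$

(ii) *The lower bound in (a).* If $\rho\ge4\sigma$, then (18) at $u=1/2$ shows that every convex function has uniform error at least $\chi/8$.

If $\rho<\infty$, the mean-zero law on $\{\rho,-\sigma^2/\rho\}$ is admissible. It gives $f(x)\ge\sigma^2/(\sigma^2+\rho^2)$ for all $x<\rho$, whereas $f(\rho)=0$. A finite convex function is continuous, so its error is at least $\sigma^2/(4\rho^2)$. When $\rho<4\sigma$, this also exceeds $1/(64\sigma)$. Together these bounds prove (a).

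(iii) *The algorithm in (b).* Let $\rho=\infty$. By Scarf's formula [12], the worst-case expectation of $(\xi-x+1)_+$ is

$$\check f_\sigma(x)=\tfrac12\Big(1-x+\sqrt{(1-x)^2+\sigma^2}\Big).$$

Since $\lceil s_+\rceil\le(s+1)_+$, we have $f\le\check f_\sigma$.

Conversely, take an extremal law for variance $\sigma^2-1/4$. Round it to adjacent points of $x+\eta+\mathbb Z$, preserving conditional means, where $0<\eta<1$. This adds at most $1/4$ to the variance. On that lattice, the recourse cost is at least $(\xi-x+1)_+-\eta$. Applying Jensen's inequality and letting $\eta\downarrow0$ gives

$$f(x)\ge\check f_{\sqrt{\sigma^2-1/4}}(x)\ge\check f_\sigma(x)-\frac1{8\sigma}.$$

Replacing $f$ by $\check f_\sigma-1/(16\sigma)$ therefore changes (16) by at most $m/(16\sigma)$. The new problem minimizes an explicit Lipschitz convex function over a polytope. The ellipsoid method finds its value within $m/(16\sigma)$ in polynomial time.

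(iv) *The hardness in (b).* There is an absolute constant $\eta_0>0$ such that approximating the vertex cover number of an $m$-vertex graph within $\eta_0m$ is NP-hard [3]. Given a graph, consider

$$\min\Big\{\sum_{j=1}^m\Big(\psi(u_j)+\frac\chi2u_j\Big):\ u\in[0,1]^m,\ \ u_i+u_j\ge1\text{ for every edge }ij\Big\}.\tag{19}$$

By (17), $f(x^0)$ and $f(x^1)$ are rational. After an affine change of variables, (19) is therefore an instance of (16) plus a known rational constant.

By (18), each summand is nonnegative, and it is at least $\chi/2$ when $u_j\ge1/2$. The indices with $u_j\ge1/2$ form a vertex cover. Conversely, the incidence vector of a cover costs exactly $\chi/2$ per chosen vertex. Thus the value of (19) is $\chi/2$ times the vertex cover number, and we may take $c_3=\eta_0/10^4$. $\square$

**Remark.** The two-point laws in step (i) have variance exactly $\sigma^2$, so (17) also holds when the variance is prescribed. Hence the order in Theorem 3(b) is optimal for $p=2$. So is the order in Theorem 3(c) for balls with a fixed mean, as one sees by taking $\mathbb P_0$ to be a point mass.

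Formula (17) also shows that the exact conic representation in [15] has no analogue under variance information. No convex subset of the epigraph of $f$ contains two points of the strictly concave arc (17). The epigraph is therefore not a countable union of convex sets, and so it has no mixed-integer convex formulation. This is the type of obstruction used in [7].

## 5 Conclusions and Future Research

Under (A1)–(A3), we bounded the distance between a worst-case mixed-integer cost-to-go function and an explicit convex function by the repair costs of the ambiguity sets. For the moment and Wasserstein sets of Theorem 3, this gives asymptotic convexity at any fixed horizon, without any density assumption. For simple integer recourse, the resulting order of error is optimal among convex functions. With unrestricted support it is also optimal among polynomial-time algorithms, unless P = NP.

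The rates require wide ambiguity in every row that links two stages. The constants may be exponential in the encoding length of the recourse data and in the horizon, and we do not claim that the general recursion (10) can be solved in polynomial time. Two natural next questions are whether $\Delta$ can be replaced by a polynomial in the dimension and the largest subdeterminant, and what part of the convexity survives when some linking rows are deterministic.
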